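# TetherPipe: Removing Global Staleness from the Regret of Wave Synchronous Training through Self-Tightening Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

HetPipe trains a model on $N$ pipelined virtual workers under the Wave Synchronous Parallel (WSP) protocol. Its convergence theorem bounds the regret by $4ML\sqrt{(2s_g+s_l)N/T}$, where $s_l$ is the pipeline depth and $s_g$ is the global staleness. Workers that never communicate avoid $s_g$, but they do not learn a common model.

We give a new update rule for WSP with regret at most $4ML\sqrt{s_lN/T}$ that does learn a common model. Measured on the data of all workers, each worker's regret is within a factor $O(\sqrt{\log(2+s_g/s_l)})$ of the minimax rate. We prove that this factor is necessary, and we determine the whole trade-off between the two regrets up to absolute constants. We also show that when the workers' expected losses differ by $\zeta$-Lipschitz functions, every worker can attain regret $\tilde O\big(M(L\sqrt{s_l}+\zeta\sqrt{s_g})\sqrt{N/T}\big)$ on all the data. This is optimal up to logarithms of $s_g/s_l$.

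## 1 Introduction

Suppose a laboratory has arranged its GPUs into several pipelines that share a parameter server. The network is slow, so the operator lets the pipelines run further out of step, and the convergence guarantee gets worse. A colleague points out that unplugging the server would give a better regret bound. The colleague is right, but the laboratory would then own several unrelated models.

This is the situation for the theorem of Park et al. [1] on HetPipe. Later analyses of stale updates [3] are more general, but their worst-case bounds still grow with the square root of the global staleness. Must a system pay this factor to keep its workers together? If not, how much agreement must it give up? Is staleness cheaper when the workers hold similar data?

We answer these questions with *TetherPipe*, which keeps the timing guarantees of WSP and replaces its update rule. Each local model is pulled toward the server's weights. Moving against the pull creates a negative term in the regret bound, and the rule spends part of this term on strengthening the pull.

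Our results go beyond earlier work in three ways.

1. We delete $s_g$ from the bound of [1], with the same constant and after any number of waves, while keeping the workers close together (Theorem 1). Linear rules with preset step sizes lose a polynomial factor in agreement to do this (Proposition 1). Our rule loses the square root of a logarithm.
2. We prove that no rule has a better trade-off, up to constants (Theorem 2 and Corollary 1).
3. We show that, for each individual worker, global staleness need only multiply the difference between the workers' data, up to logarithms (Theorem 3).

## 2 Background

### 2.1 Wave Synchronous Parallel

Each of $N$ virtual workers (VWs) processes minibatches in *waves* of $s_l$. With clock distance $D$, the global staleness in [1] is $s_g=(D+2)s_l-2$.

We call the minibatches that occupy the same position in successive waves of one VW a *lane*. There are $P=Ns_l$ lanes, and $C$ waves contain $T=PC$ minibatches. Put $h=D+1$. Then
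$$
\frac1C=\frac{s_lN}{T},\qquad \frac{(s_g+1)N}{2T}\le\frac hC\le\frac{(s_g+1)N}{T}.
$$

Our algorithms use two guarantees of WSP:

- A minibatch starts after the earlier minibatches of its lane have finished.
- Whatever is pushed at the end of wave $c$ is available to every VW from wave $c+h+1$ on.

Our lower bounds use the *slow execution*, which WSP permits. In it, no minibatch receives feedback from its own wave, and nothing from wave $c$ reaches another VW before wave $c+h$.

### 2.2 Regret and Collective Regret

In wave $c$, lane $a$ uses weights $x_{a,c}$ and obtains one subgradient $g_{a,c}\in\partial f_{a,c}(x_{a,c})$. Write $B(w,w')=\frac12\|w-w'\|^2$. We use the assumptions of [1].

**Assumption 1 (Lipschitz losses).** Each $f_{a,c}:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz.

**Assumption 2 (Bounded weight set).** The closed convex set $\mathcal W$ contains the initial weights $w_0$, and $B(w,w')\le M^2$ on $\mathcal W$.

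The second assumption is printed with $M$ in [1], but the proof there uses $M^2$.

Let $f=\frac1T\sum_{a,c}f_{a,c}$, and let $w^*$ minimize $f$ on $\mathcal W$. Define
$$
R[W]=\frac1T\sum_{a,c}f_{a,c}(x_{a,c})-f(w^*),\qquad
R_m=\frac1T\sum_{a,c}f_{a,c}(x_{m,c})-f(w^*).
$$
Theorem 1 of [1] states that $R[W]\le4ML\sqrt{(2s_g+s_l)N/T}$, with a proof for large $T$.

The *collective regret* $R_m$ tests the weights of lane $m$ on everyone's losses. It is the usual criterion in decentralized online learning [3, 6]. We write $\bar R=\frac1P\sum_mR_m$.

**Table 1.** Orders of the guarantees, in units of $ML\sqrt{s_lN/T}$.

| Method | $R[W]$ | $\max_mR_m$ |
|---|---|---|
| HetPipe [1] | $\sqrt h$ | not analyzed |
| Delayed dual averaging [3] | $\sqrt h$ | $\sqrt h$ |
| Isolated lanes [4, 5] | $1$ | no convergence |
| TetherPipe, $\theta=1$ | $1$ | $\sqrt{h\ln(1+h)}$ |
| TetherPipe, $1\le\theta\le\sqrt h$ | $\theta$ | $\sqrt{h\ln(1+h/\theta^2)}$ |

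## 3 System Overview

TetherPipe groups the waves into *blocks* of $h$. Wave $c$ lies in block $b(c)=\lceil c/h\rceil$. Throughout block $b$, all VWs hold the same *anchor* $z_b\in\mathcal W$, supplied by the server. We measure agreement by the *drift*
$$
\Gamma=\max_a\frac1C\sum_{c=1}^C\|x_{a,c}-z_{b(c)}\|.
$$

Each lane keeps one weight vector and one scalar. The rule has a parameter $\theta\ge1$ that selects a point on the trade-off. It does not need to know $T$.

## 4 Pipelined Updates Within a VW

**Stiffness.** Put $\kappa=\theta L/(2M)$. Lane $a$ holds a *credit* $q_{a,c}$, with $q_{a,1}=0$. Its *stiffness* is
$$
\lambda_{a,c}=\kappa\sqrt c+q_{a,c}.
$$

**Local step.** Let $j\in\{0,\dots,h-1\}$ be the position of wave $c$ in its block $b$. The lane uses $x_{a,c}=z_b$ if $j=0$, and $x_{a,c}=x^+_{a,c-1}$ otherwise. After the backward pass it computes
$$
x^+_{a,c}=\Pi_{\mathcal W}\left(\frac{(h+j)x_{a,c}+z_b-h\,g_{a,c}/\lambda_{a,c}}{h+j+1}\right),\tag{1}
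$$
where $\Pi_{\mathcal W}$ is the Euclidean projection.

**Tightening.** With $\delta_{a,c}=\|x^+_{a,c}-z_b\|$, the lane sets
$$
q_{a,c+1}=q_{a,c}+\frac{\lambda_{a,c}\,\delta_{a,c}^2}{16hM^2}.\tag{2}
$$

## 5 Averaging Across Multiple VWs

**Server update.** Initially $z_1=z_2=w_0$. After the last wave $c=bh$ of block $b$, the server forms
$$
z_{b+2}=\frac{\sum_a\lambda_{a,c}\,x^+_{a,c}}{\sum_a\lambda_{a,c}}.\tag{3}
$$
Each VW pushes its part of the numerator and of the denominator. This is one vector and one scalar every $h$ waves.

**Staleness bound.** The anchor $z_{b+2}$ is first needed in wave $bh+h+1$, by which time WSP guarantees its delivery. The iterates are therefore the same in every WSP execution.

## 6 Convergence Analysis

We first show that a lane can drift only by accumulating credit, and that its credit is bounded. Put $y_a=q_{a,C+1}/(\kappa\sqrt C)$.

**Lemma 1.** For every lane $a$,
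$$
\sum_{c=1}^C\|x_{a,c}-z_{b(c)}\|\le6M\sqrt{hC\ln(1+y_a)}
\qquad\text{and}\qquad y_a\le\frac{\sqrt h}{\theta}.
$$

*Proof.* Drop the index $a$. The sum on the left is at most $\sum_c\delta_c$. Let $\epsilon_c=\delta_c^2/(16hM^2)\le1/(8h)$, and let
$$
t_c=\frac{q_{c+1}-q_c}{\kappa\sqrt C+q_c}
=\epsilon_c\,\frac{\kappa\sqrt c+q_c}{\kappa\sqrt C+q_c}.
$$
Then $\sqrt{c/C}\,\epsilon_c\le t_c\le\frac18$ and $\prod_c(1+t_c)=1+y$. Since $t\le\frac98\ln(1+t)$ on $[0,\frac18]$, we have $\sum_ct_c\le\frac98\ln(1+y)$. Cauchy–Schwarz and $\sum_c\sqrt{C/c}\le2C$ now give
$$
\sum_c\delta_c\le4M\sqrt h\sum_c(C/c)^{1/4}\sqrt{t_c}\le6M\sqrt{hC\ln(1+y)}.
$$

For the second claim, let $c$ be the $k$-th wave of its block. Projection is nonexpansive and fixes the anchor, so unrolling (1) gives
$$
(h+k)\delta_c\le hL\sum_{i=c-k+1}^c\frac1{\lambda_i}.
$$
We have $\lambda_{i+1}\le\lambda_i(1+\epsilon_i)\sqrt{(i+1)/i}$. Hence $\lambda_c/\lambda_i\le e^{1/8}\sqrt{c/i}$ for each $i$ in this sum. Also $\sum_{i=c-k+1}^c\sqrt{c/i}\le2k\le h+k$. It follows that $\lambda_c\delta_c\le e^{1/8}hL$.

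Finally, $q_{c+1}+q_c\le\frac{17}8\lambda_c$, so
$$
q_{c+1}^2-q_c^2\le\frac{17}{8}\cdot\frac{\lambda_c^2\delta_c^2}{16hM^2}\le\frac{hL^2}{4M^2}.
$$
Summing gives $q_{C+1}\le\frac L{2M}\sqrt{hC}$, which is the second claim. ∎

To describe similar data, we allow random losses. Let $(\mathcal F_c)$ be a filtration such that the losses of all waves before $c$ are $\mathcal F_c$-measurable. Put $F_{a,c}(w)=\mathbb E[f_{a,c}(w)\mid\mathcal F_c]$.

**Assumption 3 (Heterogeneity $\zeta$).** For all $a,m,c$, the function $F_{a,c}-F_{m,c}$ is $\zeta$-Lipschitz.

This always holds with $\zeta=2L$. It holds with $\zeta=0$ if all lanes sample from one distribution, even if that distribution changes adversarially between waves. The proofs of the following results are in the Appendix.

**Theorem 1.** Under Assumptions 1 and 2, TetherPipe satisfies the following for every $C\ge1$ and every loss sequence.

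(a) The regret is bounded by
$$
R[W]\le2\Big(\theta+\frac1\theta\Big)ML\sqrt{\frac{s_lN}T}.
$$
In particular, $\theta=1$ gives $R[W]\le4ML\sqrt{s_lN/T}$.

(b) Every lane has $R_m\le R[W]+2L\Gamma$, and
$$
\Gamma\le6M\sqrt{\frac hC\ln\Big(1+\frac{\sqrt h}\theta\Big)}.
$$
The anchors have collective regret at most $R[W]+L\Gamma$.

(c) If Assumption 3 also holds, with $\zeta$ unknown to the rule, then
$$
\mathbb E\bar R\le2\Big(\theta+\frac1\theta\Big)\frac{ML}{\sqrt C}
+6\zeta M\sqrt{\frac hC\ln\Big(1+\frac{9\zeta^2h}{\theta^2L^2}\Big)}.
$$

For the lower bounds, a *rule* is any procedure that observes one loss value and one subgradient per minibatch. It may randomize, know all parameters, send messages of any size, and use weights outside $\mathcal W$. We take $w_0=0$ and let $\mathcal W$ be the ball of radius $r=M/\sqrt2$ about $0$.

**Theorem 2.** Let $N\ge2$, let $h$ divide $C$, and let $0<\zeta\le2L$. In sufficiently large dimension, the following hold for every rule in the slow execution. Each lower bound is witnessed by a deterministic loss sequence satisfying Assumptions 1 and 3.

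(a) Some sequence gives $\mathbb ER[W]=\mathbb E\bar R\ge ML/\sqrt{2C}$.

(b) Some sequence gives $\mathbb E\bar R\ge\frac1{70}\zeta M\sqrt{h/C}$.

(c) Let $J$ be an integer with $1\le J\le C/h$. If the rule guarantees $\mathbb ER[W]\le4^{-J-2}\zeta M\sqrt{h/C}$ on all such sequences, then some sequence gives
$$
\mathbb E\bar R\ge\frac{\zeta M}{200}\sqrt{\frac{Jh}C}.
$$

**Corollary 1.** In the setting of Theorem 2, fix $\theta\ge1$. Among rules that guarantee $\mathbb ER[W]\le4\theta ML\sqrt{s_lN/T}$, the best worst-case value of $\mathbb E\bar R$ is
$$
\Theta\left(\frac{ML}{\sqrt C}+\zeta M\min\left\{1,\ \sqrt{\frac hC\ln\Big(2+\frac{\zeta^2h}{\theta^2L^2}\Big)}\right\}\right),
$$
with absolute constants. For unrestricted losses ($\zeta=2L$), the same holds for $\max_m\mathbb ER_m$.

Thus the two minimax rates cannot both be attained within constant factors as $h$ grows. Reducing $R[W]$ by a large factor $A$ below the order in [1] costs a factor $\Theta(\sqrt{\log A})$ in collective regret.

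Adaptivity is essential here. Call a rule *preset linear* if its local and shared weights are linear combinations of the available gradients, with scalar coefficients fixed in advance. This covers the update of [1], and unprojected local SGD and elastic averaging with any step-size schedule.

**Proposition 1.** Let $N\ge2$, $h\ge128$, $C\ge h^2$, $h\mid C$ and $d\ge C/h$. A preset linear rule that guarantees $R[W]\le4ML/\sqrt C$ in the slow execution has $\Gamma\ge Mh/(33\sqrt C)$ on some sequence.

At the same regret, Theorem 1 replaces this factor $h$ by $O(\sqrt{h\log h})$.

## 7 Multiscale Algorithm

Theorem 1(c) concerns the average lane. The weights of a particular lane could still be worse than the others by $L$ times the distance between them. When $\zeta$ and $C$ are known, a different local rule gives a bound in terms of $\zeta$ for every lane.

Let $H=2^\ell$ be the least power of two with $H\ge h$. Use blocks of $H$ waves, and assume $H\mid C$. Halve each block repeatedly to obtain dyadic intervals $I$ of depths $k(I)=0,\dots,\ell$. Fix $\rho\in[1,\frac43]$ and define
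$$
S_k=\sum_{i=0}^k\rho^i,\qquad \Lambda=\sum_{i=0}^\ell\rho^{-i},\qquad
\Xi=S_\ell L^2+6\zeta^2H,\qquad \eta=\frac M{\Lambda\sqrt{C\Xi}}.
$$
Let $G_b=\frac1P\sum_a\sum_{c\in\text{block }b}g_{a,c}$. In block $b$, the server and the lanes use
$$
z_b=w_0-\frac\eta6\sum_{b'\le b-2}G_{b'},\qquad
x_{a,c}=z_b-\eta\sum_{I\ni c}\rho^{k(I)}\sum_{i\in I,\ i<c}g_{a,i}.\tag{4}
$$
As in [1], the server adds up the pushed updates and nothing is projected. Each lane keeps $\ell+1$ running sums.

**Theorem 3.** Under Assumptions 1–3, rule (4) gives, for every lane $m$,
$$
\mathbb ER_m\le14\Lambda M\sqrt{\frac{S_\ell L^2+6\zeta^2H}{C}}.
$$

With $\rho=1$ we have $\Lambda=S_\ell=\ell+1=O(\log(D+2))$, and so
$$
\mathbb ER_m=\tilde O\Big(M\big(L\sqrt{s_l}+\zeta\sqrt{s_g}\big)\sqrt{N/T}\Big).
$$
Theorem 2(a,b) matches this up to powers of $\log(D+2)$.

With $\rho=2^\alpha$ for a fixed $\alpha\in(0,0.4]$, we have $\Lambda=O(1)$ and $S_\ell=\Lambda H^\alpha$. The bound is then optimal up to a constant whenever $\zeta\ge Lh^{-(1-\alpha)/2}$.

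## 8 Related Work

The analysis in [1] follows that of Ho et al. [2]. Hsieh et al. [3] treat general asynchronous schedules and bound both kinds of regret. Other work bounds regret through the total delay [8] or through the graph of available feedback [9]. Ilin and Richtárik [10] analyze a randomized model of PipeDream.

Running independent learners on interleaved rounds is due to Weinberger and Ordentlich [4]. We use this idea for the lanes and for the odd and even blocks. Patel et al. [5] show that collaboration does not improve the worst-case order of $R[W]$ under gradient feedback. The order in Theorem 1(a) taken alone is therefore known, as is Theorem 2(a). To our knowledge, the simultaneous guarantee, the matching trade-off and Theorem 3 are new.

Nearly optimal bounds on collective regret are known for networks [6], including networks with delays [7]. In those bounds the communication factor multiplies the full Lipschitz constant. FedSEA [11] obtains heterogeneity-dependent bounds for smooth losses. For a fixed objective and an averaged output, primal–dual methods [12] need less communication than our bounds suggest. That is a different problem from regret on changing losses.

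Several ingredients come from earlier work:

- The pull in (1) is that of elastic averaging [13] and FedProx [14], and (3) is a weighted average as in push-sum [15].
- Step sizes driven by the movement of the iterates appear in [16, 17].
- A similar square root of a logarithm arises in comparator-adaptive learning [18].
- Hiding random directions is a standard device in oracle lower bounds [19].
- Theorem 3 combines dyadic intervals, as in strongly adaptive learning [20], with a monotonicity argument of the kind used for the stability of nonsmooth SGD [21].

## 9 Conclusion

Global staleness can be removed from the HetPipe regret bound while the workers still learn a common model. The necessary and sufficient price is a factor of order $\sqrt{\log(D+2)}$ in collective regret. Our results concern convex losses and modified update rules, and we have not tested them experimentally. We leave open whether the logarithms in Theorem 3 are needed, and whether one rule can achieve Theorems 1 and 3 together.

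## A Appendix

### A.1 Proof of Theorem 1

We first bound the regret, keeping a negative term for the credit.

**Lemma 2.** With $\bar y=\frac1P\sum_ay_a$,
$$
R[W]\le\frac{2ML}{\sqrt C}\Big(\theta+\frac1\theta-\theta\bar y\Big).
$$

*Proof.* Put $u=w^*$ and consider one step, with the indices omitted. The point $x^+$ in (1) minimizes
$$
\langle g,w\rangle+\lambda\Big(1+\frac jh\Big)B(w,x)+\frac\lambda hB(w,z)
$$
over $\mathcal W$. By strong convexity, the value of this function at $u$ exceeds its value at $x^+$ by at least $\lambda(1+\frac{j+1}h)B(u,x^+)$. Also
$$
\langle g,x-x^+\rangle\le\frac{L^2}{2\lambda}+\lambda B(x^+,x).
$$
Adding these two inequalities gives
$$
\langle g,x-u\rangle\le\frac{L^2}{2\lambda}-\frac{\lambda\delta^2}{2h}+\lambda(\phi-\phi^+),\tag{5}
$$
where
$$
\phi=\Big(1+\frac jh\Big)B(u,x)+\Big(1-\frac jh\Big)B(u,z),
$$
$$
\phi^+=\Big(1+\frac{j+1}h\Big)B(u,x^+)+\Big(1-\frac{j+1}h\Big)B(u,z).
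$$
Both $\phi$ and $\phi^+$ lie in $[0,2M^2]$. We sum the three terms of (5) separately.

For each lane, the first terms sum to at most $L^2\sqrt C/\kappa$. By (2), the second terms sum to $-8M^2q_{a,C+1}$.

For the third terms, list the waves $c_1<c_2<\dots$ up to $C$ that lie in odd blocks. We claim that
$$
\sum_a\lambda_{a,c_i}\phi_{a,c_{i+1}}\le\sum_a\lambda_{a,c_i}\phi^+_{a,c_i}.
$$
Within a block this is an equality. If $c_i$ ends block $b$, then $\phi^+_{a,c_i}=2B(u,x^+_{a,c_i})$ and $\phi_{a,c_{i+1}}=2B(u,z_{b+2})$. The claim is then Jensen's inequality applied to (3).

Stiffness never decreases. With $\lambda_{a,c_0}=0$, the claim therefore gives
$$
\sum_{a,i}\lambda_{a,c_i}(\phi_{a,c_i}-\phi^+_{a,c_i})
\le\sum_{a,i}(\lambda_{a,c_i}-\lambda_{a,c_{i-1}})\phi_{a,c_i}
\le2M^2\sum_a\lambda_{a,C}.
$$
The same bound holds for the even blocks. Since $\lambda_{a,C}\le\kappa\sqrt C+q_{a,C+1}$, convexity of the losses yields
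$$
T\,R[W]\le\sum_a\Big[\Big(4M^2\kappa+\frac{L^2}\kappa\Big)\sqrt C-4M^2q_{a,C+1}\Big].
$$
Substituting $\kappa=\theta L/(2M)$ proves the lemma. ∎

Part (a) follows because $\bar y\ge0$.

The bound on $\Gamma$ in (b) is Lemma 1. The other claims in (b) follow from Lipschitz continuity and the triangle inequality through $z_{b(c)}$.

For (c), let $F_c=\frac1P\sum_aF_{a,c}$. The functions $F_c-F_{a,c}$ are $\zeta$-Lipschitz and sum to zero over $a$. All weights used in wave $c$ are $\mathcal F_c$-measurable. Hence
$$
\mathbb E\big[\bar R-R[W]\big]=\frac1T\sum_{a,c}\mathbb E\,(F_c-F_{a,c})(x_{a,c})
\le\frac\zeta T\sum_{a,c}\mathbb E\|x_{a,c}-z_{b(c)}\|.\tag{6}
$$
Put $\omega=3\zeta\sqrt h/(\theta L)$. Lemmas 1 and 2 give
$$
\mathbb E\bar R\le2\Big(\theta+\frac1\theta\Big)\frac{ML}{\sqrt C}
+\frac{2\theta ML}{\sqrt C}\,\sup_{y\ge0}\Big(\omega\sqrt{\ln(1+y)}-y\Big).
$$
For $y\ge\omega^2$, the expression in the supremum is at most $\omega\sqrt y-y\le0$. For $y<\omega^2$, it is at most $\omega\sqrt{\ln(1+\omega^2)}$. This proves (c). ∎

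### A.2 Proof of Theorem 2

We draw the sequences at random from finite families. Averaging then gives a fixed sequence.

**Part (a).** In wave $c$, give every lane the loss $L(r-\langle v_c,w\rangle)_+$, where $v_c=\pm e_c$ has an independent uniform sign. All lanes have the same loss, so $R[W]=\bar R$.

The weights of wave $c$ are independent of $v_c$, so their expected loss is at least $Lr$. The point $r\sum_cv_c/\sqrt C$ has loss $Lr(1-1/\sqrt C)$. The difference is $Lr/\sqrt C=ML/\sqrt{2C}$.

**Two families of losses.** Put $n=C/h$ and $\beta=\zeta/2$. Fix a small $\epsilon\in(0,1)$ and an integer $k\ge T/\epsilon^3$. Give each block $b$ its own $k$ coordinates. Draw $v_b$ uniformly from their $2k$ signed basis vectors, independently across blocks.

Call $\lfloor N/2\rfloor$ of the VWs *active* and the others *passive*. The active fraction lies in $[\frac13,\frac12]$. Given a nonzero $\gamma\in[0,\beta/2]^n$, active lanes in block $b$ receive the loss
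$$
\gamma_b\,(r-\langle v_b,w\rangle)_+.
$$
Let $\psi(w)=\epsilon(r+\|w\|)$. Passive lanes receive

- $\beta\psi(w)$ in the *plain* family;
- $\beta\max\{\psi(w),|\langle v_b,w\rangle|\}$ in the *penalized* family.

Both families satisfy Assumptions 1 and 3.

Define $Y_b(w)=\min\{r,|\langle v_b,w\rangle|\}$. Let $\mu_b$ be the expectation, in the plain family, of the average of $Y_b(x_{a,c})$ over all lanes and all waves of block $b$.

**The plain family rewards movement.** Compare with $u=r\sum_b\gamma_bv_b/\|\gamma\|_2\in\mathcal W$. At any point $w$, an active loss exceeds its value at $u$ by at least $r\gamma_b^2/\|\gamma\|_2-\gamma_bY_b(w)$. For a passive loss the excess is at least $-\beta\epsilon r$. Therefore
$$
\min\{\mathbb ER[W],\ \mathbb E\bar R\}\ge\frac1n\Big(\frac r3\|\gamma\|_2-\sum_b\gamma_b\mu_b\Big)-\beta\epsilon r.\tag{7}
$$

**The penalized family charges for movement.** In the plain run, the passive weights of block $b$ are independent of $v_b$, because the execution is slow. Any vector $x$ has at most $\epsilon^{-2}$ coordinates of magnitude greater than $\epsilon\|x\|$. So, with probability at least $1-T/(k\epsilon^2)\ge1-\epsilon$, every passive query $x$ in every block $b$ satisfies
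$$
|\langle v_b,x\rangle|\le\epsilon\|x\|<\psi(x).
$$
On this event, the two families agree near every query. If we use the same random seed and the same choice of subgradients, the two runs coincide by induction. As $0\le Y_b\le r$, the expected block average of $Y_b$ in the penalized run is at least $\mu_b-\epsilon r$.

In the penalized family, the average loss of a wave at $w$ exceeds its value at $0$ by at least $(\frac\beta2-\frac\beta4)Y_b(w)-\beta\epsilon r$. Thus in that family
$$
\mathbb E\bar R\ge\frac\beta{4n}\sum_b\mu_b-2\beta\epsilon r.\tag{8}
$$

**Part (b).** Take $\gamma_b=\beta/2$ for all $b$. If $\sum_b\mu_b\le r\sqrt n/6$, apply (7). Otherwise apply (8). In either case, one of the families has
$$
\mathbb E\bar R\ge\frac{\beta r}{24\sqrt n}-2\beta\epsilon r.
$$
Since $\beta r=\zeta M/(2\sqrt2)$ and $48\sqrt2<70$, part (b) follows for small $\epsilon$.

**Part (c).** Form $J$ consecutive phases of $n'=\lfloor n/J\rfloor\ge n/(2J)$ blocks each. Set $\gamma_b=\beta2^{j-J-1}$ in phase $j$, and $\gamma_b=0$ in any remaining blocks. Let $U_j$ be the sum of $\mu_b$ over phase $j$. Let $\tau=4^{-J-2}\zeta M/\sqrt n$ be the assumed guarantee.

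Replacing $\gamma$ by zero after phase $j$ does not change the run through phase $j$. Apply (7) to this truncated sequence and divide by the value of $\gamma_b$ in phase $j$, which is at least $\beta2^{-J}$. We obtain
$$
\sum_{i\le j}2^{i-j}U_i\ge\frac{r\sqrt{n'}}3-\frac{n(\tau+\beta\epsilon r)}{\beta2^{-J}}.
$$
Moreover,
$$
\frac{n\tau}{\beta2^{-J}}=\frac{\sqrt2}8\,2^{-J}r\sqrt n
\le\frac{\sqrt J\,2^{-J}}4\,r\sqrt{n'}\le\frac{r\sqrt{n'}}8.
$$
For small $\epsilon$, it follows that $\sum_{i\le j}2^{i-j}U_i\ge r\sqrt{n'}/6$ for every $j$. Summing over $j$ gives $2\sum_iU_i\ge Jr\sqrt{n'}/6$. By (8),
$$
\mathbb E\bar R\ge\frac{\beta rJ\sqrt{n'}}{48n}-2\beta\epsilon r
\ge\frac{\zeta M}{192}\sqrt{\frac Jn}-2\beta\epsilon r.
$$
This proves (c) for small $\epsilon$. The choice of $\epsilon$, and hence of the dimension, does not depend on the rule. ∎

### A.3 Proof of Corollary 1

**Upper bound.** If the minimum in the formula equals $1$, run TetherPipe with parameter $1$. Then (6) gives $\mathbb E\bar R\le4ML/\sqrt C+\sqrt2\zeta M$.

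Otherwise apply Theorem 1(a,c) with parameter
$$
\theta'=\min\big\{\theta,\ \max\{1,\zeta\sqrt h/L\}\big\}.
$$
Here $\theta'L\le L+\zeta\sqrt h$. If $\theta'\ne\theta$, the logarithm in Theorem 1(c) is at most $\ln10$.

For $\zeta=2L$, Theorem 1(b) and the trivial bound $R_m\le\sqrt2ML$ give the same order for every lane.

**Lower bound.** Combine Theorem 2(a) with Theorem 2(c) for
$$
J=\min\Big\{\frac Ch,\ \Big\lfloor\log_4\frac{\zeta\sqrt h}{\theta L}\Big\rfloor-3\Big\}.
$$
If this $J$ is less than $1$, the logarithm in the corollary is bounded by an absolute constant, and Theorem 2(b) suffices. ∎

### A.4 Proof of Proposition 1

Let $n=C/h$. For a set $S$ of blocks, give every lane the loss $-L\langle e_b,w\rangle$ in each block $b\in S$, and zero in the other blocks. By linearity, the average $\alpha_b$ of $\langle e_b,x_{a,c}\rangle$ over a block $b\in S$ does not depend on the rest of $S$. Thus
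$$
nR[W]=L\Big(r\sqrt{|S|}-\sum_{b\in S}\alpha_b\Big).
$$
Let $S$ consist of the $k=\lceil128C/h^2\rceil\le n$ blocks with the smallest $\alpha_b$. The guarantee gives $nR[W]\le Lr\sqrt k/2$. Hence $\frac1n\sum_b\alpha_b\ge r/(2\sqrt k)$.

Now let $S$ contain every block. Weights shared by all VWs during block $b$ use no gradient from that block, so they are orthogonal to $e_b$. Since $k\le129C/h^2$, we get $\Gamma\ge r/(2\sqrt k)\ge Mh/(33\sqrt C)$. ∎

### A.5 Proof of Theorem 3

For sequences $p=(p_c)_{c\le C}$ of vectors, write $p(I)=\sum_{c\in I}p_c$ and $\langle p,p'\rangle=\sum_c\langle p_c,p'_c\rangle$. Define
$$
Q(p)^2=\sum_I\rho^{k(I)}\|p(I)\|^2,\qquad
(Kp)_c=\sum_{I\ni c}\rho^{k(I)}\sum_{i\in I,\ i<c}p_i.
$$
Then $Q$ is a norm, and (4) reads $x_{a,c}=z_b-\eta(Kg_a)_c$.

**Lemma 3.** For all sequences $p,p'$:

1. $2\langle p,Kp\rangle=Q(p)^2-S_\ell\sum_c\|p_c\|^2$.
2. $|\langle p,Kp'\rangle|\le(\Lambda-1)Q(p)Q(p')$.
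3. $\sum_c\|(Kp)_c\|\le\sqrt{12CH}\,Q(p)$.

*Proof.* Expanding each $\|p(I)\|^2$ gives item 1.

Let $I^-$ and $I^+$ be the left and right halves of $I$. Grouping the pairs $i<c$ by their smallest common interval gives
$$
(Kp)_c=\sum_{I:\ c\in I^+}S_{k(I)}\,p(I^-).
$$
Hence $\langle p,Kp'\rangle=\sum_IS_{k(I)}\langle p(I^+),p'(I^-)\rangle$. For $k<\ell$ we have $S_k\le(\Lambda-1)\rho^{k+1}$, so Cauchy–Schwarz gives item 2.

There are $2^kC/H$ intervals of depth $k$, each with $|I^+|=H2^{-k-1}$. Also $S_k\le(k+1)\rho^k$. By Cauchy–Schwarz, the square of the sum in item 3 is at most $Q(p)^2$ times
$$
\sum_I\frac{S_{k(I)}^2|I^+|^2}{\rho^{k(I)+1}}
\le\frac{CH}4\sum_{k\ge0}(k+1)^2\Big(\frac23\Big)^k=\frac{45}4CH.\qquad∎
$$

**Regret on the lanes' own losses.** Let $G=\sum_bG_b$ and $G_0=0$. Expanding $\|G\|^2$ gives
$$
\begin{aligned}
\sum_b\langle G_b,z_b-w^*\rangle
&=\langle G,w_0-w^*\rangle-\frac\eta{12}\|G\|^2+\frac\eta{12}\sum_b\|G_b\|^2+\frac\eta6\sum_b\langle G_b,G_{b-1}\rangle\\
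&\le\frac{6M^2}\eta+\frac\eta4\sum_b\|G_b\|^2.
\end{aligned}
$$
Blocks are the intervals of depth zero, so $\sum_b\|G_b\|^2\le\frac1P\sum_aQ(g_a)^2$. Convexity and item 1 now give
$$
C\,R[W]\le\frac{6M^2}\eta+\frac\eta2C\Xi-\frac\eta{4P}\sum_aQ(g_a)^2.\tag{9}
$$

**Any two lanes have close gradient sequences.** Fix lanes $m,a$ and put $e=g_m-g_a$, so that $x_m-x_a=-\eta Ke$. The conditional mean of $g_{a,c}$ is a subgradient of $F_{a,c}$ at $x_{a,c}$, and likewise for lane $m$. Adding the two subgradient inequalities and using Assumption 3 gives
$$
\mathbb E\langle e_c,x_{m,c}-x_{a,c}\rangle\ge-\zeta\,\mathbb E\|x_{m,c}-x_{a,c}\|.
$$
Thus $\mathbb E\langle e,Ke\rangle\le\zeta\,\mathbb E\sum_c\|(Ke)_c\|$. By items 1 and 3,
$$
\mathbb EQ(e)^2\le4S_\ell L^2C+2\zeta\sqrt{12CH}\,\mathbb EQ(e)
\le4S_\ell L^2C+24\zeta^2CH+\tfrac12\mathbb EQ(e)^2.
$$
Therefore
$$
\mathbb EQ(e)^2\le8C\Xi\qquad\text{and}\qquad\zeta\sqrt{12CH}\,\mathbb EQ(e)\le4C\Xi.\tag{10}
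$$

**Transfer to lane $m$.** Use Assumption 3 to replace $F_{a,c}$ by $F_{m,c}$, and then use convexity of $F_{m,c}$. With items 2 and 3 and (10), this gives
$$
\begin{aligned}
\mathbb E\sum_c\big[f_{a,c}(x_{m,c})-f_{a,c}(x_{a,c})\big]
&\le\mathbb E\Big[\langle g_m,x_m-x_a\rangle+\zeta\sum_c\|x_{m,c}-x_{a,c}\|\Big]\\
&\le\eta(\Lambda-1)\,\mathbb E\big[(Q(g_a)+Q(e))\,Q(e)\big]+4\eta C\Xi\\
&\le\frac\eta4\mathbb EQ(g_a)^2+\eta\big(8\Lambda(\Lambda-1)+4\big)C\Xi.
\end{aligned}
$$
Average over $a$ and add the expectation of (9). The terms $Q(g_a)^2$ cancel. Since $\Lambda\ge1$, we obtain
$$
C\,\mathbb ER_m\le\frac{6M^2}\eta+8\eta\Lambda^2C\Xi=14\Lambda M\sqrt{C\Xi}.\qquad∎
$$
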